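# A Two-Point Proof of the Arbitrage Characterization in Model-based Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In model-based pricing, a broker sells copies of a trained machine learning model perturbed by Gaussian noise. The main theorem of Chen, Koutris and Kumar states that prices in this market are arbitrage-free exactly when they are monotone and subadditive in the inverse variance. Their proof delegates its hard step to the Cramér–Rao inequality. In this paper, we give a short, self-contained proof with no derivative, no Fisher information and no passage to a limit. It compares the true model with one alternative that differs in a single coordinate, following the two-point method of Hammersley, Chapman and Robbins. The hard step then consists of completing one square and applying the Cauchy–Schwarz inequality once. The proof covers every dimension, every number of purchases, and all measurable unbiased ways of combining them, including randomized ones.

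## 1 Introduction

A seller who owns a valuable dataset can serve buyers with different budgets by offering several versions of a model trained on it. This works only if buyers cannot cheaply assemble an accurate version from inaccurate ones, a situation known as *arbitrage*.

***Model-based Pricing.*** Chen, Koutris and Kumar [3] create the versions by adding Gaussian noise to the optimal model. Call the reciprocal of a version's expected squared error its *precision*. Their main result [3, Theorem 5] is that the arbitrage-free prices are exactly the monotone, subadditive functions of the precision. Their revenue optimization is built on this characterization.

***Desiderata and Challenges.*** The two conditions are necessary because a buyer can average her purchases. The difficulty is sufficiency: one must show that no unbiased rule, however nonlinear, beats a weighted average. For this, [3] cites the Cramér–Rao inequality. Writing that step out means differentiating the mean of an arbitrary measurable rule under the integral sign, justifying the exchange, computing the Fisher information of the purchases, and applying a covariance inequality. We want a proof that is short even with nothing left to a citation.

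***Our Solution.*** To profit against monotone, subadditive prices, a buyer must obtain *strictly* more precision than she bought in total. Because the gap is strict, no infinitesimal argument is needed to refute her. We pick the coordinate that she estimates best and move the true model by a fixed small amount $t$ in that coordinate. Unbiasedness forces the mean of her estimate to move by $t$, while Cauchy–Schwarz shows that it moves by less.

***Summary of Contributions.***

- We prove both directions of [3, Theorem 5] from first principles. Of the steps behind the Cramér–Rao argument, only one scalar Cauchy–Schwarz inequality remains. An algebraic identity between three densities replaces the rest.
- We derive the theorem from one lemma that does not mention prices. This removes the separate arguments in [3] for error monotonicity, for a single purchase, and for several purchases.
- We spell out which unbiasedness assumption the theorem needs, and observe that the same proof handles randomized buyers.

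The two-point inequality is classical, and we claim no new statistical bound. Our contribution is the simpler proof of the pricing theorem.

***Outline.*** Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 contains the whole proof, followed by remarks on its scope. Section 5 concludes.

## 2 Related Work

***Pricing Noisy Answers.*** Li, Li, Miklau and Suciu [7] price noisy linear queries by their variance, and identify averaging as a source of arbitrage. The theorem proved here is due to Chen, Koutris and Kumar [3]. We keep their use of the inverse-variance weighted mean for the easy direction, and their reduction of the hard direction to a lower bound on the error of unbiased estimators.

***Blackwell Dominance.*** Wu, Jin, Fu, Liu and Ren [8, Proposition 4.7] obtain the same two conditions for Gaussian experiments with precision matrices. In their statement, arbitrage means that a cheaper bundle can simulate the *whole distribution* of a product. In [3], the buyer only has to match its *mean squared error*, and her output need not be Gaussian. Excluding these additional strategies requires a lower bound on the error, which is what we prove. Conversely, our argument gives the isotropic case of their characterization (Section 4.3).

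***Two-Point Bounds.*** Replacing the derivative in the Cramér–Rao argument by a finite difference is the idea of Hammersley [6] and of Chapman and Robbins [1], and the normal mean is a standard example of their method. The first inequality in (3) below is an instance of their bound. In machine learning, Guo et al. [5, Theorem A.1] use it one coordinate at a time to limit the reconstruction of training data, and Chaudhuri et al. [2] apply it to noisy features. We know of no earlier use of it for the pricing theorem.

## 3 Model-based Pricing Framework

We recall the setting of [3], written in terms of precision.

### 3.1 Market Setup

Fix a dataset $D$ and a training loss $\lambda$, and let $\theta=h^*_\lambda(D)\in\mathbb R^d$ be the optimal model. For a noise parameter $\delta>0$, the Gaussian mechanism releases a sample from $\mathcal N(\theta,(\delta/d)I_d)$. Error is measured by the square loss $\epsilon_s(h,D)=\|h-\theta\|^2$, so this version has expected error $\delta$. We write $x=1/\delta$ for its precision and

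$$\bar p(x)=p_{\epsilon_s,\lambda}(1/x,D)$$

for its price. No regularity is assumed of $\bar p$.

A *bundle* is a list of precisions $x_1,\dots,x_k>0$ with $k\ge1$. If the optimal model is $\eta$, its buyer receives $Y=(Y_1,\dots,Y_k)$, where the instances

$$Y_i\sim\mathcal N\!\left(\eta,\tfrac{1}{d x_i}I_d\right)$$

are independent. We denote the corresponding expectation by $\mathbb E_\eta$.

### 3.2 Arbitrage-freeness

The buyer combines her instances with a measurable rule $g:(\mathbb R^d)^k\to\mathbb R^d$. The rule is *unbiased* if $\mathbb E_\eta[g(Y)]=\eta$ for all $\eta$ in some neighborhood of $\theta$.

**Definition 1.** *A bundle* delivers *precision $x_0>0$ if some unbiased rule $g$ satisfies $\mathbb E_\theta\|g(Y)-\theta\|^2\le 1/x_0$.*

**Definition 2** (Arbitrage-free [3, Definitions 3 and 4]). *The pricing function is* arbitrage-free *in $D$ if $\bar p(x_0)\le\sum_{i=1}^k\bar p(x_i)$ whenever a bundle $x_1,\dots,x_k$ delivers $x_0$.*

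The error bound is required only at the true model $\theta$. Unbiasedness has its usual meaning for an estimator, in which the unknown parameter varies. The definition in [3] leaves this quantifier implicit, but the appeal to Cramér–Rao presupposes it. Without it, the constant rule $g\equiv\theta$ would be an arbitrage against every non-constant price. Section 4.3 shows that our proof also covers the other standard ways of stating the requirement.

## 4 Arbitrage for the Gaussian Mechanism

We first determine what a bundle can deliver, and then read off the theorem.

### 4.1 The Precision of a Bundle

**Lemma 1.** *A bundle $x_1,\dots,x_k$ with total $s=\sum_i x_i$ delivers $x_0$ if and only if $x_0\le s$.*

*Proof.* ($\Longleftarrow$) The weighted mean $\sum_i (x_i/s)Y_i$ is unbiased. By independence, its expected error is $\sum_i (x_i/s)^2/x_i=1/s\le 1/x_0$.

($\Longrightarrow$) Suppose that a rule $g$ delivers $x_0>s$. The squared error is a sum over $d$ coordinates, so for some coordinate $j$ the function $U=g_j-\theta_j$ satisfies

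$$\mathbb E_\theta[U^2]\le \frac1{d x_0}.\tag{1}$$

Let $\mathbf e_j$ be the $j$-th unit vector. For $t\in\mathbb R$, the density of $Y$ under the model $\theta+t\mathbf e_j$ is

$$f_t(y)=C\exp\Big(-\frac d2\sum_{i=1}^k x_i\,\|y_i-\theta-t\mathbf e_j\|^2\Big),$$

where $C$ does not depend on $t$. Put $u=dst^2$. Since $x_0/s>1$, we can fix $t>0$ so small that $e^u\le x_0/s$ and $g$ is unbiased at $\theta+t\mathbf e_j$.

The identity $2\|z-t\mathbf e_j\|^2-\|z\|^2=\|z-2t\mathbf e_j\|^2-2t^2$ gives $f_t^2/f_0=e^uf_{2t}$. Since densities integrate to one and $1-e^{-u}<u$,

$$\int\frac{(f_t-f_0)^2}{f_0}=\int\big(e^uf_{2t}-2f_t+f_0\big)=e^u-1<ue^u\le d x_0t^2.\tag{2}$$

Unbiasedness gives $\int Uf_t=t$ and $\int Uf_0=0$. By Cauchy–Schwarz, (1) and (2),

$$t^2=\Big(\int U\,(f_t-f_0)\Big)^2\le\int U^2f_0\cdot\int\frac{(f_t-f_0)^2}{f_0}<t^2,\tag{3}$$

a contradiction. □

### 4.2 The Characterization

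**Theorem 2** ([3, Theorem 5]). *For the Gaussian mechanism with square loss, a pricing function is arbitrage-free in $D$ if and only if, for all $x,x'>0$:*

1. *$\bar p(x+x')\le\bar p(x)+\bar p(x')$;*
2. *$x\le x'$ implies $\bar p(x)\le\bar p(x')$.*

Substituting $x=1/\delta$ gives the two conditions in the form stated in [3].

*Proof.* By Lemma 1, arbitrage-freeness says that

$$x_0\le\sum_{i=1}^k x_i\quad\Longrightarrow\quad\bar p(x_0)\le\sum_{i=1}^k\bar p(x_i).$$

Taking $k=2$ and $x_0=x_1+x_2$ gives condition 1, and taking $k=1$ gives condition 2. Conversely, if $x_0\le\sum_i x_i$, then condition 2 and repeated use of condition 1 give $\bar p(x_0)\le\bar p(\sum_i x_i)\le\sum_i\bar p(x_i)$. □

### 4.3 Scope of the Proof

The proof is now complete. The following remarks are not needed for it.

***Other Forms of Unbiasedness.*** The weighted mean is unbiased on all of $\mathbb R^d$, whereas (3) uses unbiasedness at only two points. Hence Theorem 2 also holds if rules must be unbiased everywhere. It holds as well if they must be unbiased only on a given set $\Theta\ni\theta$ of candidate models, provided that for each $j$ the set contains points $\theta+t\mathbf e_j$ with arbitrarily small $t\ne0$. The sign of $t$ plays no role.

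Even the first-order condition $\mathbb E_\eta[g(Y)]=\eta+o(\|\eta-\theta\|)$, which is the hypothesis Cramér–Rao uses, suffices. The left side of (3) becomes $(1+o(1))t^2$, while the product of integrals is at most $(s/x_0)e^ut^2$. This is again a contradiction for small $t$.

Some assumption on the candidate models is unavoidable, whichever proof is used.

**Example 1.** *Let $d=k=x_1=1$, $\theta=0$ and $\Theta=\{0,1\}$. The rule $g(y)=(e^{y-1/2}-1)/(e-1)$ has mean $(e^\eta-1)/(e-1)$, so it is unbiased on $\Theta$. Its expected error at $\theta$ is $1/(e-1)$. If this rule were allowed, a buyer facing the monotone, subadditive price $\bar p(x)=x$ would pay $1$ for precision $e-1>1$.*

***Randomized Buyers.*** Suppose that the buyer draws her output $h$ from a Markov kernel $\Gamma(dh\mid y)$. Put $U=h_j-\theta_j$, and take the integrals in Lemma 1 with respect to $\Gamma(dh\mid y)\,dy$. Each $f_t$ still integrates to one, so the proof is unchanged.

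***Exact Simulation.*** A bundle that simulates the version of precision $x_0$ under every model $\eta$ delivers $x_0$ by a randomized rule, and so $x_0\le s$. Conversely, if $x_0\le s$, the buyer simulates that version by adding independent $\mathcal N\big(0,\frac1d(\frac1{x_0}-\frac1s)I_d\big)$ noise to the weighted mean. For this mechanism, arbitrage-freeness in the sense of [3] therefore coincides with the Blackwell notion of [8].

## 5 Conclusion and Future Work

The characterization of arbitrage-free Gaussian prices rests on one fact: a bundle delivers its total precision and no more. A weighted mean attains the total, and a single nearby model refutes any claim to exceed it.

The lower bound uses the Gaussian law only through (2). For other noise distributions, the bound obtained in this way need not be attained by averaging. It would be interesting to find exact characterizations for those mechanisms, comparable to the ones known for deterministic queries [4].
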